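\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}{\begin{trivlist}
\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\square$\end{trivlist}}
\newenvironment{remark}{\begin{trivlist}
\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}

\def\deq{\triangleq}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\sX{\mathsf{X}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\ind{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}
\def\bb{\mathbf{b}}
\def\eb{\mathbf{e}}
\def\gb{\mathbf{g}}
\def\qb{\mathbf{q}}
\def\ub{\mathbf{u}}
\def\vb{\mathbf{v}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\mub{\boldsymbol{\mu}}
\def\nub{\boldsymbol{\nu}}
\def\xib{\boldsymbol{\xi}}
\def\eps{\varepsilon}
\def\sgn{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
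\title{Minimax Regret of Decentralized Online Optimization with
Nonseparable Global Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization by $n$ networked agents, each of which sets
one coordinate of the decision and observes one partial derivative of the global
objective per round. Lee, Nedi\'c and Raginsky proved $O(\sqrt T)$ regret for
this problem, with a coefficient that grows with the mixing time of the network.
We determine the minimax regret, up to absolute constants, on every strongly
connected digraph and for every horizon $T\ge n$. It is
$LD\sqrt{nT}+\min\{GD^2W,LD\sqrt{WT}\}$, where $L$ and $G\in[0,\infty]$ are the
Lipschitz constants of the objectives and of their gradients, $D$ is the length
of an action interval, and $W$ is the sum of the eccentricities of the agents.
For smooth objectives the network therefore costs only an additive constant. The
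same formula, with $W=n(n-1)B$ and $T\ge nB$, holds for $B$-strongly connected
time-varying digraphs, where the earlier coefficient was exponential in $nB$. We
also show that the additive cost is unattainable if, as in the earlier
algorithms, each agent evaluates its derivative at a point that agrees with its
own action.
\end{abstract}

\section{Introduction}
In many networked systems, such as teams of sensors or controllers, each agent
sets only a part of a joint decision, while the cost depends on the whole of it
and changes over time. An agent learns about distant agents only through
messages relayed by its neighbors. A basic question is how much performance is
lost for this reason.

Most of the literature treats separable objectives $\sum_i f^i_t(\xb)$, with
every agent holding a copy of the entire decision. For that problem, Wan et
al.~\cite{Wan} give nearly matching upper and lower bounds, in which a network
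factor multiplies $\sqrt T$. A multiplicative loss also occurs when adversarial
feedback is delayed by $\tau$ rounds, where the optimal regret has order
$\sqrt{\tau T}$ \cite{WO,LSZ}. See \cite{Hsieh,Hoeven} for multiagent versions.

The problem with nonseparable objectives and one coordinate per agent goes back
to Raginsky, Kiarashi and Willett~\cite{RKW}. Lee, Nedi\'c and
Raginsky~\cite{LNR} gave two dual-averaging algorithms for it. Suppose that the
objectives are $L$-Lipschitz with $G$-Lipschitz gradients, and that each action
lies in an interval of length $D$. On an undirected graph, the regret bound of
their algorithm \textbf{ODA-C} \cite[Theorem~3]{LNR} contains a term of order at
least $n^{5/2}\lambda^{-1}L(L+\sqrt nGD)\sqrt T$, where $\lambda$ is a spectral
gap. On general $B$-strongly connected sequences of digraphs, the explicit bound
for their algorithm \textbf{ODA-PS} \cite[Theorem~5]{LNR} contains the factor
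$n^{2nB}$. Later work treats stochastic variants \cite{LNR2}, coupled
constraints \cite{Pan1} and randomly triggered communication \cite{Pan2}. In
\cite{Pan1} the inverse spectral gap again multiplies $\sqrt T$. We know of no
earlier lower bound that identifies the role of the network under the
partial-derivative feedback used in \cite{LNR}.

Our contributions are the following. (1) We show that the minimax regret on
every strongly connected digraph, for $T\ge n$, is within absolute constant
factors of
\begin{equation}\label{eq:rate}
\Lambda(T)\deq LD\sqrt{nT}+\min\big\{GD^2W,\;LD\sqrt{WT}\big\},
\qquad W=\sum_{i=1}^n\max_j d(i,j),
\end{equation}
where $d(i,j)$ is the distance from $i$ to $j$ (Theorem~\ref{thm:minimax}). The
first term is the regret of a centralized learner. The result covers all
$G\in[0,\infty]$, and it holds with $W=n(n-1)B$ and $T\ge nB$ for time-varying
networks. (2) We attain \eqref{eq:rate} at all horizons simultaneously by a
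deterministic algorithm, \textbf{EA-C} (Elastic Anchoring with Common queries),
whose messages contain at most $n$ labeled numbers. (3) In \cite{LNR}, the point
at which an agent evaluates its derivative has the agent's action as its own
coordinate. We call such policies \emph{tied}. We give a tied algorithm,
\textbf{EA-T}, and prove that it is optimal among tied policies on paths, on
vertex-transitive graphs and in the time-varying model
(Theorem~\ref{thm:tiedminimax}). For tied policies the network does multiply
$\sqrt T$.

The closest precedents for an additive cost of delay concern smooth objectives
drawn i.i.d.\ \cite{LSZ,AD}. Slowly moving query points have likewise been used
in stochastic optimization \cite{Cutkosky,DL}. Our objectives are adversarial.
The coupling of a fast and a slow iterate in our algorithm is borrowed from
elastic averaging \cite{EASGD}, and the treatment of nonsmooth functions as
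approximately smooth ones from \cite{Nesterov}. On an undirected graph, the
weaker bound $O(LD\sqrt{WT})$ already follows from flooding and delayed gradient
descent \cite{LSZ}, and we do not claim it as new. Our lower bounds keep hidden
information constant over blocks of rounds, as is usual for delays \cite{WO}. The
difficulty here is that linear objectives require no communication at all, so
the hard instances must exploit the coupling between coordinates.

Section~\ref{sec:problem} specifies the model. Section~\ref{sec:basic} presents
the recursion shared by our algorithms and a basic bound for it.
Section~\ref{sec:common} analyzes \textbf{EA-C} and proves the main theorem.
Section~\ref{sec:tied} treats tied policies, and Section~\ref{sec:conclusion}
concludes.

{\bf Notation:} We write $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$. The norm
$\|\cdot\|$ is Euclidean, $\eb_i$ is the $i$th unit vector, and $\partial_i$ is
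the $i$th partial derivative. A vector $\xb$ has coordinates $x_k$, and a vector
$\qb_i$ belonging to agent $i$ has coordinates $q_i^k$. The indicator of an
event is $\ind\{\cdot\}$. The letter $c$ denotes positive absolute constants.

\section{Problem formulation}\label{sec:problem}
There are $n\ge2$ agents, each with action space $\sX=[-D/2,D/2]$. We consider
two communication models, and in each we assign a broadcast time $\tau_i$ to
agent $i$.
\begin{enumerate}
\item[(G1)] A fixed strongly connected digraph $\Gc$ on $[n]$. This includes
connected undirected graphs. We put $\tau_i=\max_jd(i,j)$ and $B=1$.
\item[(G2)] A sequence of digraphs on $[n]$, chosen by the environment, whose
union over the rounds $(k-1)B+1,\ldots,kB$ is strongly connected for every
$k\ge1$. We put $\tau_i=(n-1)B$.
\end{enumerate}
In both cases let $W\deq\sum_i\tau_i$. For an undirected graph of diameter
$\Delta$ we have $n\Delta/2\le W\le n\Delta$.

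Round $t=1,2,\ldots$ has three steps:
\begin{enumerate}
\item[(1)] Each agent $i$ chooses an action $x_i(t)\in\sX$ and a query point
$\qb_i(t)\in\sX^n$.
\item[(2)] Each agent sends a message to its current out-neighbors.
\item[(3)] The environment chooses $f_t$, and agent $i$ observes the
\emph{local gradient signal} $u_i(t)=\partial_if_t(\qb_i(t))$.
\end{enumerate}
This is the protocol of \cite{LNR}, with the signal that both algorithms there
use. As in \cite{LNR}, the environment may use everything generated by the
network so far, including the choices in step (1). Some restriction on the
signal is needed, since agents that all saw $f_t$ could each run the same
centralized algorithm.

\begin{assumption}\label{as:f}
Each $f_t:\sX^n\to\mathbb{R}$ is convex and continuously differentiable,
$\|\nabla f_t\|\le L$, and $\nabla f_t$ is $G$-Lipschitz. Here $L>0$ and
$G\in[0,\infty]$, and the last condition is void if $G=\infty$.
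\end{assumption}

With $\xb(t)=(x_1(t),\ldots,x_n(t))$, the regret and the minimax regret are
\[
R(T)\deq\sum_{t=1}^Tf_t(\xb(t))-\min_{\yb\in\sX^n}\sum_{t=1}^Tf_t(\yb),
\qquad R^*(T)\deq\inf\,\sup\,\E R(T).
\]
The supremum is over environments satisfying Assumption~\ref{as:f}. The infimum
is over all policies. A policy may know $T,L,G,D$ and the communication model,
may use a shared random seed, and may send messages of any size. It is
\emph{tied} if $q_i^i(t)=x_i(t)$ for all $i$ and $t$. We write
$R^*_{\rm tied}(T)$ for the minimax regret over tied policies.

Call the rounds $(k-1)\tau_i+1,\ldots,k\tau_i$ the $k$th \emph{block} of agent
$i$. A number that agent $i$ knows at the start of a block, and that every
recipient keeps forwarding, is known to all agents at the start of the next
block. Under (G1) this is the definition of $\tau_i$. Under (G2), a block
consists of $n-1$ of the windows of length $B$, and each window informs at least
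one new agent until all are informed.

\section{The basic algorithm and regret bound}\label{sec:basic}
Agent $i$ keeps a fast iterate $v_i(t)$ and a slow iterate $w_i(t)$, with
$v_i(1)=w_i(1)=0$. Its \emph{anchor} is the value of the slow iterate at the
start of the preceding block, and its \emph{gap} is the offset of the fast
iterate from the anchor:
\[
z_i(t)\deq w_i\big(\max\{1,(\lceil t/\tau_i\rceil-2)\tau_i+1\}\big),
\qquad g_i(t)\deq v_i(t)-z_i(t).
\]
During each block of agent $i$, the network forwards the anchor for the next
one. Every agent thus knows the whole vector $\zb(t)$ at the start of round $t$,
and each message carries at most one number per agent. The updates are
\begin{subequations}\label{eq:alg}
\begin{align}
v_i(t+1)&=\Pi\Big(v_i(t)-\alpha_i(t)u_i(t)-\frac{g_i(t)}{7\tau_i}\Big),\\
w_i(t+1)&=\Pi\Big(w_i(t)+\frac{g_i(t)}{7\tau_i}\Big),
\end{align}
\end{subequations}
where $\Pi$ is the projection onto $\sX$ and the step sizes $\alpha_i(t)$ are
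positive and nonincreasing. The following bound holds however the actions and
queries are chosen. Put $\kappa\deq51/49$.

\begin{theorem}\label{thm:basic}
For any real signals $u_i(t)$, any $y\in\sX$ and any $T\ge1$, the iterates
\eqref{eq:alg} satisfy
\[
\sum_{t=1}^Tu_i(t)\big(v_i(t)-y\big)
+\sum_{t=1}^T\frac{g_i(t)^2}{14\tau_i\alpha_i(t)}
\le\frac{\kappa D^2}{\alpha_i(T)}+\sum_{t=1}^T\alpha_i(t)u_i(t)^2 .
\]
\end{theorem}

\begin{pf}
Drop the index $i$ and write time as a subscript. We use the standard bound for
projected online gradient descent \cite{Zinkevich}: if $a_1\in\sX$ and
$a_{t+1}=\Pi(a_t-\alpha_t\gamma_t)$, then
\[
\sum_{t=1}^T\gamma_t(a_t-y)\le\frac{D^2}{2\alpha_T}
+\frac12\sum_{t=1}^T\alpha_t\gamma_t^2 .
\]
Let $\beta_t=1/(7\tau\alpha_t)$, which is nondecreasing, and let
$p_t=\beta_tg_t$ and $Q=\sum_{t\le T}\beta_tg_t^2$. Apply the bound to $v$ with
$\gamma_t=u_t+p_t$ and to $w$ with $\gamma_t=-p_t$, and add. Since
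$\frac12((u_t+p_t)^2+p_t^2)\le u_t^2+\frac32p_t^2$ and
$\alpha_tp_t^2\le\beta_tg_t^2/7$, we get
\begin{equation}\label{eq:two}
\sum_tu_t(v_t-y)+Q+\sum_tp_t(z_t-w_t)
\le\frac{D^2}{\alpha_T}+\sum_t\alpha_tu_t^2+\frac3{14}Q .
\end{equation}
The anchor is fewer than $2\tau$ rounds old. With
$I_t=\{s\ge1:t-2\tau\le s<t\}$, this gives
$|z_t-w_t|\le\frac1{7\tau}\sum_{s\in I_t}|g_s|$. Hence
\[
\sum_t|p_t||z_t-w_t|
\le\frac1{14\tau}\sum_t\sum_{s\in I_t}\beta_t(g_t^2+g_s^2)
\le\frac Q7+\frac17\sum_{s=1}^T\beta_{\min\{s+2\tau,T\}}\,g_s^2 .
\]
Each increment of $\beta$ occurs at most $2\tau$ times in
$\sum_s(\beta_{\min\{s+2\tau,T\}}-\beta_s)$, so this sum is at most
$2\tau\beta_T$. As $|g_s|\le D$, the last display is at most
$\frac27Q+\frac{2D^2}{49\alpha_T}$. Substituting in \eqref{eq:two} leaves
$(1-\frac3{14}-\frac27)Q=Q/2$ on the left, as claimed.
\end{pf}

The right-hand side in Theorem~\ref{thm:basic} has the same form as for gradient
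descent without delay. The second sum on the left is a surplus, which will pay
for the distance between the action and the query point.

\section{\textbf{EA-C} and the minimax regret}\label{sec:common}

\subsection{\textbf{EA-C}}
Each agent plays its fast iterate and queries at the anchor vector:
\[
x_i(t)=v_i(t),\qquad\qb_i(t)=\zb(t).
\]
The step sizes are given by
\begin{equation}\label{eq:step}
\frac1{\alpha_i(t)}=\frac LD\sqrt{\frac{2t}n}+7G_t\tau_i,
\qquad G_t\deq\min\Big\{G,\frac LD\sqrt{\frac tW}\Big\}.
\end{equation}

\subsection{Regret of \textbf{EA-C} with local gradient signals}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:f}, in either communication model, \textbf{EA-C}
satisfies for all $T\ge1$
\[
R(T)\le3LD\sqrt{nT}+12\min\big\{GD^2W,\;LD\sqrt{WT}\big\}.
\]
\end{theorem}

\begin{pf}
All queries coincide, so $\ub(t)=\nabla f_t(\zb(t))$ and $\|\ub(t)\|\le L$. By
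convexity at $\zb(t)$, for any $\yb\in\sX^n$,
\begin{equation}\label{eq:three}
f_t(\vb(t))-f_t(\yb)\le\la\nabla f_t(\zb(t)),\vb(t)-\yb\ra+r_t,
\end{equation}
where $r_t=f_t(\vb(t))-f_t(\zb(t))-\la\nabla f_t(\zb(t)),\gb(t)\ra$. If
$G_t=G$, then $r_t\le\frac{G_t}2\|\gb(t)\|^2$ by smoothness. Otherwise we use
\[
r_t\le2L\|\gb(t)\|\le\frac{G_t}2\|\gb(t)\|^2+\frac{2L^2}{G_t}.
\]
The rounds $t\le T$ with $G_t<G$, if there are any, form an initial segment
$[t_0]$, and
\[
\sum_{t\le t_0}\frac{2L^2}{G_t}\le4LD\sqrt{Wt_0}=4G_{t_0}D^2W\le4G_TD^2W .
\]
By \eqref{eq:step}, $G_t/2\le1/(14\tau_i\alpha_i(t))$. Summing \eqref{eq:three}
over $t$ and applying Theorem~\ref{thm:basic} to each coordinate gives
\begin{align*}
R(T)&\le\sum_i\frac{\kappa D^2}{\alpha_i(T)}
+\sum_{t=1}^TLD\sqrt{\frac n{2t}}+4G_TD^2W\\
&\le(\kappa+1)\sqrt2\,LD\sqrt{nT}+(7\kappa+4)G_TD^2W .
\end{align*}
Finally, $(\kappa+1)\sqrt2<3$ and $7\kappa+4<12$.
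\end{pf}

\begin{remark}
The leading term does not require knowledge of $G$. Suppose that $G<\infty$ and
that $7G_t\tau_i$ is omitted from \eqref{eq:step}. Then
$G/2\le1/(14\tau_i\alpha_i(t))$ still holds in all but finitely many rounds, so
$R(T)\le3LD\sqrt{nT}+O(1)$ as $T\to\infty$.
\end{remark}

For comparison, the bound in \cite[Theorem~3]{LNR} is at least
$(2n^{5/2}L^2/\lambda+C)\sqrt T$, where $C\ge nD^2/8$ is the maximum of the
proximal function. It is thus at least $n^{7/4}\lambda^{-1/2}LD\sqrt T$. For the
lazy random walk on a cycle, the coefficient of $LD\sqrt T$ falls from order
$n^{11/4}$ to $3\sqrt n$.

\subsection{Construction of hard environments}\label{ssec:hard}
The quantities $LD$ and $GD^2$ are invariant under rescaling of $\sX$, so in all
lower-bound proofs we take $\sX=[-1,1]$. Under (G2), let $\Gc$ be the directed
cycle, with its edges present only in rounds divisible by $B$. In both models,
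then, messages travel along a fixed digraph $\Gc$ in the rounds divisible by
$B$, and $\tau_i=B\max_jd(i,j)$.

A \emph{star system} consists of a set $J$ of agents, called \emph{witnesses},
nonempty sets $S_j$ of \emph{sources} for $j\in J$, and integers $\ell_i$ for
the sources. The sets $J$ and $S_j$, $j\in J$, are pairwise disjoint. For
$i\in S_j$, the number $\ell_i$ is a positive multiple of $B$ with
$\ell_i\le Bd(i,j)$. A witness controls only one bounded coordinate, and for
this reason we must limit the total weight of its sources.

\begin{lemma}\label{lem:stars}
There is a star system with $\sum_{i\in S_j}\ell_i\le2nB$ for every $j\in J$
and $\sum_{j\in J}\sum_{i\in S_j}\ell_i\ge W/16$.
\end{lemma}

\begin{pf}
It suffices to treat $B=1$ and then multiply by $B$. Put
$\ell_i=\lceil\tau_i/2\rceil$ and $P_i=\{j:d(i,j)\ge\ell_i\}$. A shortest path
of length $\tau_i$ from $i$ shows that $|P_i|\ge\tau_i-\ell_i+1\ge\ell_i$.
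Independently, choose each $j(i)$ uniformly from $P_i$ and color each agent red
or blue by a fair coin. Let $Y_i$ be the sum of $\ell_k$ over red agents
$k\ne i$ with $j(k)=j(i)$. Retain $i$ if $i$ is red, $j(i)$ is blue and
$Y_i\le n$.

The two color conditions hold with probability $1/4$. Given them and $j(i)$,
each $k\ne i$ contributes at most $\ell_k/(2|P_k|)\le1/2$ to the mean of $Y_i$.
By Markov's inequality, $i$ is retained with probability at least $1/8$. For
some outcome, the retained agents therefore have $\sum\ell_i\ge W/16$. Take them
as the sources, grouped according to $j(i)$. Sources are red and witnesses are
blue, and a group containing $i$ has weight at most $Y_i+\ell_i\le2n$.
\end{pf}

Now fix a policy and any star system with all $\ell_i\le T$. For each source
$i$, set
\[
K_i=\lceil T/\ell_i\rceil,\qquad\delta_i=\frac1{12}\sqrt{\frac{\ell_i}T},
\qquad\text{so that}\quad\frac1{144}\le K_i\delta_i^2\le\frac1{72}.
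\]
Using independent uniform signs $\eps_{ik}$, define a stopped random walk by
$M_i(0)=0$ and
\[
M_i(k)=M_i(k-1)+\delta_i\eps_{ik}\ind\{|M_i(k-1)|\le3/4\},\qquad k\in[2K_i].
\]
The walk stays in $[-1,1]$. The comparator $\yb$ has $y_i=M_i(2K_i)$ at the
sources, independent uniform signs at the witnesses, and zeros elsewhere. The
environment draws all these variables before play begins.

In round $t$, for a source $i$ and $k=\lceil t/\ell_i\rceil$, we write
\[
\mu_i=M_i(k),\qquad\nu_i=M_i(k-1),\qquad\eps_i=\eps_{ik},\qquad
a_i=\ind\{|\nu_i|\le1/4\}.
\]
Thus $\mu_i-\nu_i=\delta_i\eps_i$ when $a_i=1$. For all other agents put
$\mu_i=\nu_i=0$, and let $\xib=\yb-\mub$. We display the dependence on $t$ only
when needed. Given constants $b_i\ge0$, we run the policy on the signals
\begin{equation}\label{eq:signal}
u_i(t)=3b_i\sgn\big(x_i(t)-\mu_i(t)\big),\qquad i\in[n].
\end{equation}
Lemma~\ref{lem:mask} will supply objectives that produce these signals. Let
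$\Hc_t$ be the $\sigma$-field generated by the seed of the policy and the signs
$\eps_{ik}$ with $k\le\lceil t/\ell_i\rceil$. The actions, queries and signals
of round $t$ are $\Hc_t$-measurable.

\begin{lemma}\label{lem:walk}
The following statements hold in every round $t\le T$.
\begin{itemize}
\item[(a)] $\P(a_i=1)\ge1/2$ for every source $i$.
\item[(b)] Given $\Hc_t$, the coordinates of $\xib$ are independent and
centered. Every source has $\E[\xi_i^2|\Hc_t]\le1/36$. If $a_i=1$, then also
$\E[\xi_i^2|\Hc_t]\ge1/288$ and
$\E[\xi_i^4|\Hc_t]\le12\,\E[\xi_i^2|\Hc_t]^2$.
\item[(c)] For $j\in J$, the signs $((\eps_i)_{i\in S_j},y_j)$ are independent
of $(\qb_j(t),\nub)$.
\end{itemize}
\end{lemma}

\begin{pf}
(a) Apply Chebyshev's inequality with $\E\nu_i^2\le1/72$.

(b) The walks are independent martingales, and the witness signs are independent
of them and of the seed. This gives the first claim. Now condition on $\Hc_t$.
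The walk of source $i$ has $N\in[K_i,2K_i]$ steps left. Its displacement after
$s$ of them has second moment at most $s\delta_i^2\le1/36$, and the next step
raises the fourth moment by at most $(6s+1)\delta_i^4$. So the fourth moment of
$\xi_i$ is at most $3N^2\delta_i^4$. If $a_i=1$, then $|\mu_i|\le1/2$, and the
walk can stop only after a displacement larger than $1/4$. By Kolmogorov's
inequality this has probability at most $16/36<1/2$. Each remaining step is thus
taken with probability at least $1/2$, so the second moment of $\xi_i$ is at
least $N\delta_i^2/2\ge1/288$. The remaining claims follow.

(c) Agent $l$ could compute \eqref{eq:signal} by itself if it were told
$\mu_l(s)$ at the end of each round $s$. By induction on the rounds, the data of
agent $j$ at the start of round $t$ are therefore a function of the seed and of
those $\mu_l(s)$, $s<t$, for which at least $d(l,j)$ multiples of $B$ lie
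strictly between $s$ and $t$. If $i\in S_j$ and
$\lceil s/\ell_i\rceil=\lceil t/\ell_i\rceil$, there are at most
$\ell_i/B-1<d(i,j)$ such multiples. Hence $\qb_j(t)$, like $\nub$, is a function
of the seed and of signs other than those listed.
\end{pf}

Because each agent sees a different partial derivative, a single linear
correction hides any convex function from all agents at once. The next lemma
makes this precise.

\begin{lemma}\label{lem:mask}
Let $5\|\bb\|\le L$. For each $t\le T$, let $h_t$ be a convex, continuously
differentiable function with $G$-Lipschitz gradient and
$|\partial_ih_t|\le b_i$ on $\sX^n$ for all $i$. It may depend on the walks, on
$\yb$ and on the queries of round $t$. Then some environment satisfying
Assumption~\ref{as:f} produces the signals \eqref{eq:signal} and forces
\[
\E R(T)\ge\sum_{t=1}^T\E\Big[\Psi_t+\sum_ib_i|x_i(t)-\mu_i|\Big],
\quad\text{where}\quad
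\Psi_t\deq h_t(\mub)-h_t(\yb)+\sum_i\partial_ih_t(\qb_i(t))\,\xi_i .
\]
\end{lemma}

\begin{pf}
Let the environment choose
\[
f_t(\xb)=h_t(\xb)+\sum_i\big(u_i(t)-\partial_ih_t(\qb_i(t))\big)x_i,
\]
with $u_i(t)$ from \eqref{eq:signal}. Then $\partial_if_t(\qb_i(t))=u_i(t)$, and
$|\partial_if_t-u_i(t)|\le2b_i$ everywhere. In particular
$\|\nabla f_t\|\le5\|\bb\|\le L$, so Assumption~\ref{as:f} holds. Integrating
along the segment from $\mub$ to $\xb(t)$ gives
\[
f_t(\xb(t))-f_t(\mub)\ge\sum_i(3b_i-2b_i)|x_i(t)-\mu_i|.
\]
Moreover, $f_t(\mub)-f_t(\yb)=\Psi_t-\la\ub(t),\xib\ra$, and
$\E\la\ub(t),\xib\ra=0$ by Lemma~\ref{lem:walk}(b). Add the two relations and
sum over $t$.
\end{pf}

We will also use a standard fourth-moment estimate. If $\E Z=0$ and
$\E Z^4\le12(\E Z^2)^2$, then
\begin{equation}\label{eq:moment}
\E Z_+\ge\sqrt{\E Z^2/48},\qquad\P(Z\ge0)\ge1/48 .
\end{equation}
The first bound follows from $\E Z_+=\frac12\E|Z|$ and H\"older's inequality
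$\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$. The second follows from the first by the
Cauchy--Schwarz inequality, and is trivial if $Z=0$. Expanding the fourth power
shows that the hypothesis is preserved by linear combinations of independent
variables.

\subsection{Full minimax analysis}
We can now prove the main result. Recall $\Lambda(T)$ from \eqref{eq:rate}, with
$W=\sum_i\tau_i$.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $c>0$ such that, for every digraph in (G1), for
every $n$ and $B$ in (G2), and for all $L,D>0$, $G\in[0,\infty]$ and $T\ge nB$,
\[
c\,\Lambda(T)\le R^*(T)\le12\,\Lambda(T).
\]
\end{theorem}

\begin{pf}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, it suffices to
force each of the two terms of $\Lambda(T)$ separately.

The first term is classical. Let $f_t$ be linear, with independent uniform
coefficients $\pm L/\sqrt n$. Every policy has expected cost zero. By
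\eqref{eq:moment}, the best fixed point has expected total cost at most
$-L\sqrt{nT/12}$.

For the second term, take the star system of Lemma~\ref{lem:stars}. It has
$\ell_i\le(n-1)B\le T$. Put $\rho_j^2=\sum_{i\in S_j}\delta_i^2$ and
$\rho^2=\sum_{j\in J}\rho_j^2$. Since $T\ge nB$,
\begin{equation}\label{eq:rho}
\rho_j^2\le\frac1{72},\qquad\rho^2\ge\frac W{48^2\,T}.
\end{equation}
Let $H=\frac1{12}\min\{G,L/\rho\}$. Set $b_i=H\delta_i$ at the sources,
$b_j=2H\rho_j$ at the witnesses, and $b_i=0$ elsewhere. Then
$5\|\bb\|=5\sqrt5H\rho\le L$.

Fix a round $t$ and omit it from the queries. For $j\in J$ and $i\in S_j$, let
$\omega_i=a_i\eps_i\delta_i/\rho_j$, so that $\sum_{i\in S_j}\omega_i^2\le1$.
Define
\[
A_j(\xb)=\sum_{i\in S_j}\omega_i(x_i-\nu_i)-2y_jx_j,\qquad
\phi_j(s)=H\int_0^{s_+}\min\{r,\rho_j\}\,dr,
\]
and
\[
Z_j=\sum_{i\in S_j}\phi_j'(A_j(\qb_i))\,\omega_i\xi_i .
\]
Let $\chi_j$ be the indicator that all three of the following conditions hold:
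\begin{equation}\label{eq:events}
A_j(\qb_j)\le0,\qquad A_j(\yb)\le0,\qquad Z_j\ge0 .
\end{equation}
We apply Lemma~\ref{lem:mask} with
$h_t(\xb)=\sum_{j\in J}\chi_j\phi_j(A_j(\xb))$. The summands are convex and
involve disjoint sets of coordinates. Since $\phi_j'$ is $H$-Lipschitz and
$\|\nabla A_j\|^2\le5$, the gradient of $h_t$ has Lipschitz constant at most
$5H\le G$. Since $0\le\phi_j'\le H\rho_j$, we have $|\partial_ih_t|\le b_i$ for
all $i$.

Let $\theta_j=A_j(\mub)=\sum_{i\in S_j}a_i\delta_i^2/\rho_j$. This is a function
of $\nub$ with values in $[0,\rho_j]$, and $\E\theta_j\ge\rho_j/2$ by
Lemma~\ref{lem:walk}(a). The contribution of star $j$ to $\Psi_t$ is
\[
\chi_j\big[\phi_j(\theta_j)-\phi_j(A_j(\yb))+Z_j-2\phi_j'(A_j(\qb_j))\big].
\]
Under \eqref{eq:events}, the second and fourth terms vanish and the third is
nonnegative. Therefore
\begin{equation}\label{eq:psi}
\Psi_t\ge\frac H2\sum_{j\in J}\chi_j\theta_j^2 .
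\end{equation}

It remains to estimate the probability of \eqref{eq:events}. Condition on
$\Hc_t$ and $y_j$. This fixes $\theta_j$, the first condition and the
coefficients of the $\xi_i$ in $Z_j$. Only sources with $a_i=1$ occur in $Z_j$,
so Lemma~\ref{lem:walk}(b) and \eqref{eq:moment} show that $Z_j\ge0$ with
conditional probability at least $1/48$. Next,
\[
A_j(\yb)=\theta_j+\sum_{i\in S_j}\omega_i\xi_i-2 .
\]
Here $\theta_j\le1/8$ by \eqref{eq:rho}, and the sum is centered with variance
at most $1/36$. Hence $A_j(\yb)>0$ has conditional probability at most
$\frac1{36}(\frac8{15})^2<\frac1{96}$. The last two conditions in
\eqref{eq:events} thus hold together with conditional probability at least
$1/96$.

For fixed $(\qb_j,\nub)$, the number $A_j(\qb_j)$ is a linear form in the signs
$((\eps_i)_{i\in S_j},y_j)$. By Lemma~\ref{lem:walk}(c) its conditional law is
symmetric, so $\P(A_j(\qb_j)\le0\,|\,\nub)\ge1/2$. Consequently
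\[
\E[\chi_j\theta_j^2]\ge\frac{\E\theta_j^2}{192}\ge\frac{\rho_j^2}{768}.
\]
Lemma~\ref{lem:mask}, \eqref{eq:psi} and \eqref{eq:rho} now give
\[
\E R(T)\ge\frac{TH\rho^2}{1536}
\ge\frac1{12\cdot1536}\min\Big\{\frac{GW}{48^2},\frac{L\sqrt{WT}}{48}\Big\},
\]
which is the second term of $\Lambda(T)$ up to an absolute constant.
\end{pf}

For $0<G<\infty$, the theorem shows that the network term grows like
$LD\sqrt{WT}$ until $T=W(GD/L)^2$ and is constant afterwards. On undirected
graphs the topology enters only through the diameter.

\begin{remark}
The order of the threshold $T\ge n$ in (G1) cannot be lowered. Attach a path of
$k$ agents to a clique of $n-k\ge2$ agents, so that $W\ge nk/2$, and let
$G=\infty$. Let the path agents play $0$ while the clique runs \textbf{EA-C} on
the remaining coordinates. The regret is at most
$15LD\sqrt{nT}+\frac12LD\sqrt k\,T$. This is $o(\Lambda(T))$ when $k\to\infty$
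and $T/n\to0$.
\end{remark}

\section{\textbf{EA-T} and the minimax regret of tied policies}\label{sec:tied}
We now turn to the class of policies that contains \textbf{ODA-C} and
\textbf{ODA-PS}.

\subsection{\textbf{EA-T}}
The algorithm uses \eqref{eq:alg} in one of two ways. If $\sqrt nGD\ge L$, the
agents play their anchors:
\begin{equation}\label{eq:T1}
x_i(t)=z_i(t),\qquad\qb_i(t)=\zb(t),\qquad
\alpha_i(t)=\frac D{3L\tau_i}\sqrt{\frac Wt}.
\end{equation}
Otherwise, each agent plays its fast iterate and inserts it into the anchor
vector:
\begin{equation}\label{eq:T2}
x_i(t)=v_i(t),\qquad\qb_i(t)=\zb(t)+g_i(t)\eb_i,\qquad
\alpha_i(t)=\alpha(t)\deq\frac D\Gamma\sqrt{\frac n{2t}},
\end{equation}
where $\Gamma^2=4L^2+8G^2D^2W$. Both rules are tied.

\subsection{Regret of \textbf{EA-T} with local gradient signals}
Define
\[
\Lambda_{\rm tied}(T)\deq LD\sqrt{nT}+\min\{L,\sqrt nGD\}\,D\sqrt{WT}.
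\]

\begin{theorem}\label{thm:tiedupper}
Under Assumption~\ref{as:f}, in either communication model, \textbf{EA-T}
satisfies $R(T)\le9\Lambda_{\rm tied}(T)$ for all $T\ge1$.
\end{theorem}

\begin{pf}
We omit the argument $t$ where possible. For any real $s$,
\begin{equation}\label{eq:young}
|sg_i|\le\frac{g_i^2}{14\tau_i\alpha_i}+\frac72\tau_i\alpha_is^2 .
\end{equation}
Under \eqref{eq:T1}, we have $\ub=\nabla f_t(\zb)$ and
$f_t(\zb)-f_t(\yb)\le\la\ub,\vb-\yb\ra-\la\ub,\gb\ra$. Use \eqref{eq:young} with
$s=u_i$ and then Theorem~\ref{thm:basic} to obtain
\[
R(T)\le\sum_i\frac{\kappa D^2}{\alpha_i(T)}
+\frac92\sum_{t=1}^T\sum_i\tau_i\alpha_i(t)u_i(t)^2
\le(3\kappa+3)LD\sqrt{WT}\le7LD\sqrt{WT}.
\]
Under \eqref{eq:T2}, we have $|u_i-\partial_if_t(\zb)|\le G|g_i|\le GD$, so
$\|\ub\|\le L+\sqrt nGD\le2L$. From \eqref{eq:three} and
$r_t\le\frac G2\|\gb\|^2$,
\[
f_t(\vb)-f_t(\yb)\le\la\ub,\vb-\yb\ra+\frac32GD\sum_i|g_i| .
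\]
Use \eqref{eq:young} with $s=\frac32GD$ and then Theorem~\ref{thm:basic}. Since
$\frac72\cdot\frac94<8$,
\[
R(T)\le\frac{\kappa nD^2}{\alpha(T)}+\Gamma^2\sum_{t=1}^T\alpha(t)
\le3\Gamma D\sqrt{nT}\le6LD\sqrt{nT}+9GD^2\sqrt{nWT}.
\]
In each case the bound is at most $9\Lambda_{\rm tied}(T)$.
\end{pf}

Since $W\le n^2B$, the regret of \textbf{EA-T} is $O(nLD\sqrt{BT})$ on every
network, with no smoothness assumption. Both bounds of \cite{LNR} are thus
improved within their own class of policies.

\subsection{Full minimax analysis}
We keep the digraph $\Gc$ of Section~\ref{ssec:hard}.

\begin{lemma}\label{lem:tied}
Let $\ell\le T$ be a positive multiple of $B$. Suppose that there are $m$
disjoint pairs $(i,j)$ of agents with $Bd(i,j)\ge\ell$. Then
\[
R^*_{\rm tied}(T)\ge c\min\{L,\sqrt mGD\}\,D\sqrt{m\ell T}.
\]
\end{lemma}

\begin{pf}
Use the construction of Section~\ref{ssec:hard} with $S_j=\{i\}$ and
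$\ell_i=\ell$ for each pair, so that
$\delta_i=\delta\deq\frac1{12}\sqrt{\ell/T}$. Let
$H=\frac1{60}\min\{G,L/\sqrt m\}$. Set $b_k=8H$ at the $2m$ paired agents and
$b_k=0$ elsewhere. Then $5\|\bb\|=40H\sqrt{2m}\le L$.

Fix a round. For each pair $(i,j)$, let $\zeta_i=\eps_i\xi_i\in[-2,2]$ and
define
\[
A_j(\xb)=\eps_i(x_i-\mu_i)-\zeta_iy_jx_j,\qquad
\chi_j=a_i\ind\{\eps_i(q_j^i-\nu_i)\le0\}\,\ind\{\zeta_i>0\}.
\]
Take $h_t=\frac H2\sum_j\chi_jA_j^2$. Since $|A_j|\le4$ on $\sX^n$ and
$\|\nabla A_j\|^2\le5$, Lemma~\ref{lem:mask} applies. We have
$A_j(\mub)=A_j(\yb)=0$, so the pair contributes to $\Psi_t$ the amount
\[
H\chi_j\zeta_i\big(A_j(\qb_i)-A_j(\qb_j)\big)
=H\chi_j\zeta_i\eps_i(q_i^i-q_j^i)-H\chi_j\zeta_i^2(q_i^j-q_j^j)\,y_j .
\]
The last term has mean zero, because $y_j$ is independent of its other factors.
The policy is tied, so $q_i^i=x_i(t)$. When $\chi_j=1$, this gives
\[
\eps_i(q_i^i-q_j^i)=\eps_i(x_i(t)-\mu_i)+\delta-\eps_i(q_j^i-\nu_i)
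\ge\delta-|x_i(t)-\mu_i| .
\]
The expected contribution of the pair is therefore at least
$H\delta\,\E[\chi_j\zeta_i]-2H\,\E|x_i(t)-\mu_i|$. The negative part is covered
by the term $b_i|x_i(t)-\mu_i|$ in Lemma~\ref{lem:mask}.

The event $\{a_i=1,\ \eps_i(q_j^i-\nu_i)\le0\}$ belongs to $\Hc_t$ and has
probability at least $1/4$, by Lemma~\ref{lem:walk}(a) and (c). On this event,
Lemma~\ref{lem:walk}(b) and \eqref{eq:moment} give
$\E[(\zeta_i)_+|\Hc_t]\ge(288\cdot48)^{-1/2}\ge1/120$. Hence
$\E[\chi_j\zeta_i]\ge1/480$ and $\E R(T)\ge TmH\delta/480$, which proves the
claim.
\end{pf}

\begin{theorem}\label{thm:tiedminimax}
Consider either the model (G2), or the model (G1) on an undirected path or a
connected undirected vertex-transitive graph. For all $L,D>0$, $G\in[0,\infty]$
and $T\ge nB$,
\[
c\,\Lambda_{\rm tied}(T)\le R^*_{\rm tied}(T)\le9\,\Lambda_{\rm tied}(T).
\]
\end{theorem}

\begin{pf}
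The upper bound is Theorem~\ref{thm:tiedupper}, and the term $LD\sqrt{nT}$ of
the lower bound follows from Theorem~\ref{thm:minimax}. By
Lemma~\ref{lem:tied}, it suffices to find $m\ge n/4$ pairs with
$\ell\ge W/(2n)$.

On the path, and on the directed cycle used for (G2), pair $i$ with
$i+\lceil n/2\rceil$ for $i\le\lfloor n/2\rfloor$, and take
$\ell=B\lceil n/2\rceil$.

On a vertex-transitive graph of diameter $\Delta$ we have $W=n\Delta$. Take
$\ell=\lceil\Delta/2\rceil$. All balls of radius $\ell-1$ have the same size,
and two such balls centered at distance $\Delta$ are disjoint, so each has at
most $n/2$ vertices. Choose a maximal family of disjoint pairs at distance at
least $\ell$. The unpaired vertices lie in one such ball, so $m\ge n/4$.
\end{pf}

For example, on a cycle with $L/(D\sqrt n)\le G<\infty$ and large $T$, the
optimal regret has order $nLD\sqrt T$ for tied policies and $\sqrt nLD\sqrt T$
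for general ones. No choice of mixing weights or step sizes in the algorithms of
\cite{LNR} can close this gap.

\section{Conclusion}\label{sec:conclusion}
We have determined the minimax regret of decentralized online optimization with
nonseparable objectives and local gradient signals, at every level of
smoothness, on every strongly connected digraph and over the class of
$B$-strongly connected sequences. The network enters through the total broadcast
time $W$. For smooth objectives its cost is additive, and attaining this in
general requires agents to separate their queries from their actions.

Some questions remain. The characterization requires $T\ge nB$, and for tied
policies it covers only the networks in Theorem~\ref{thm:tiedminimax}. Our
algorithms use the broadcast times, which those of \cite{LNR} do not need.
Finally, for a deterministic policy the hard objectives can be fixed in advance
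by simulating the policy, but for a randomized policy our lower bounds use the
adaptivity of the environment. Randomized policies facing an oblivious
environment are not covered by them.

\end{document}
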